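# Horizon-Free Sample Average Approximation of Stable Autonomous Minimax Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the time horizon $T$ affects the sample average approximation of a control problem whose objective is the expected supremum over time of a convex, uniformly Lipschitz running cost. The controls take values in a compact convex set. The dynamics is linear, autonomous and uniformly exponentially stable, with bounded random data. We prove that $M$ scenarios determine the optimal value with mean error $O(M^{-1/2})$, uniformly in $T\le\infty$ and in the state dimension. The usual limit theorem for the value also holds for $T=\infty$, where the functional central limit theorem can fail. The minimizers behave differently. For $T\ge M$, the mean excess cost of the worst sampled minimizer, maximized over problems of all state dimensions, is $\exp(-2\sqrt{\lambda\log M/m})$ up to powers of $\log M$. Here $m$ is the number of inputs and $\lambda$ measures the stability. An explicit time average of a sampled minimizer, computed on a horizon of order at most $\sqrt M$, restores the rate $M^{-1/2}$ for every $T$. Examples show that the uniform estimate fails without autonomy and without damping.

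**Keywords** Minimax control problems · Uncertain control problems · Sample average approximation · Infinite horizon · Metric entropy

**Mathematics Subject Classification (2020)** 49K35 · 90C15 · 60F05

## 1 Introduction

This article deals with a linear system with random parameters, driven by an open-loop control which is chosen to minimize the expected peak of a running cost on $[0,T]$. Aragone, Gianatti, Lotito and Parente [2], building on [15], replaced the expectation by an average over $M$ independent scenarios and proved that this approximation is consistent for fixed $T$. They obtain no error estimate [2, Remark 18]. We ask whether the number of scenarios has to grow with the horizon.

For a stable system the peak stays bounded as $T\to\infty$, so the problem makes sense on an infinite horizon without discounting (see [1] for the deterministic case). However, a scenario affects the objective only at its critical times. A long horizon leaves the control many opportunities to harm scenarios that were not drawn, and one such occasion is enough to raise their cost. A direct covering argument gives an error of order $\sqrt{T/M}$.

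The closest quantitative results concern a fixed finite horizon. Melnikov and Milz [14] obtain the rate $M^{-1/2}$ for regularized control-affine problems. Javeed and Milz [11] and Aronna, Machado and Sierra [3] prove limit theorems for terminal costs, and Lew, Bonalli and Pavone [13] give finite-sample bounds for risk constraints. The value estimates in these works rest on uniform convergence of the sample averages at the Monte Carlo rate. On an infinite horizon that property can fail (Remark 14).

We assume that the data are bounded and independent of time, that the system is uniformly exponentially stable, and that the cost is convex and uniformly Lipschitz. Under these assumptions we prove the following results.

- The sampled value has mean error at most $c/\sqrt M$, with $c$ independent of $T\le\infty$, of the state dimension and of the distribution (Theorem 9). Its limit law has the classical form, also for $T=\infty$ (Theorem 10).
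- A control with the same accuracy is obtained by solving the sampled problem on a horizon of length at most $2\sqrt M$ and applying an explicit averaging operator, which does not depend on the system (Theorem 9).
- Without this operator, all sampled minimizers have mean excess cost $O(M^{-1/2})$ if $T\le\sqrt M/\log M$. For $T=M^\beta$ with $1/2\le\beta\le1$, the worst case over problems and minimizers is $M^{\beta-1+o(1)}$. For $T\ge M$ it decays more slowly than any power of $M$, and we determine it up to logarithmic factors (Theorems 11 and 13).

Several ideas come from earlier work. In stochastic convex optimization, values can be easier to estimate than solutions [10], and bad empirical minimizers are built from unsampled scenarios in [9, 16]. Carmon, Livni and Yehudayoff [7] improve on uniform convergence by using the lower tails of nonnegative Bregman divergences. The bounds in [7, 10] depend on the dimension or the geometry of the feasible set, which here grows with $T$. We also use lower tails, but our nonnegative quantities come from averaging the control in time at a sequence of scales. Time averages are a standard source of approximate equilibria in turnpike theory [6], and shortening the horizon to avoid overfitting is known for Markov decision processes [12].

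The paper is organized as follows. Section 2 collects the tools. In Section 3 we state the assumptions, introduce the averaging operator and estimate the entropy of the peak costs. Section 4 contains the error estimate and the limit theorem. Section 5 studies the sampled minimizers, and Section 6 gives two examples.

## 2 Preliminaries

Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space and let $\omega_1,\dots,\omega_M$ be independent draws from $\mathbb P$. We write $\mathbb PG=\int G\,d\mathbb P$ and $\mathbb P_MG=\frac1M\sum_iG(\omega_i)$. The symbol $\mathbb E$ denotes expectation over the sample (outer expectation if necessary).

**Definition 1** For a class $\mathcal G$ of bounded measurable functions on $\Omega$, let $H(\mathcal G,\delta)$ be the logarithm of the least number of closed $\delta$-balls for the supremum norm $\|\cdot\|_\infty$, with measurable centres, that cover $\mathcal G$. Set $\Gamma_\varepsilon(\mathcal G)=\int_\varepsilon^\infty H(\mathcal G,\delta)\,d\delta$.

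If $|G|\le b$ for all $G\in\mathcal G$, Hoeffding's inequality applied to the centres gives

$$\mathbb E\sup_{G\in\mathcal G}|(\mathbb P_M-\mathbb P)G|\le2\delta+b\sqrt{2(1+H(\mathcal G,\delta))/M}.\tag{1}$$

The next lemma is a one-sided form of chaining with brackets (see [18] for this technique).

**Lemma 2** *Let $\mathcal D$ be a class of measurable functions with values in $[0,b]$. For $\eta>0$ and $\varepsilon\ge0$,*

$$\mathbb E\sup_{D\in\mathcal D}\big[(\mathbb P-\mathbb P_M)D-\eta\,\mathbb PD\big]_+\le8\varepsilon+\frac{b+8\Gamma_\varepsilon(\mathcal D)}{\eta M}.$$

*Proof* It suffices to consider $0<\varepsilon\le b/4$ and $\Gamma_\varepsilon(\mathcal D)<\infty$. Let $\delta_j=b2^{-j}$ and let $n$ be the largest integer with $\delta_{n+2}\ge\varepsilon$. Given $D$, choose a centre $g_j$ of a fixed minimal cover with $\|D-g_j\|_\infty\le\delta_{j+1}$. Put $D_0=0$ and $D_j=\max\{D_{j-1},g_j-\delta_{j+1}\}$ for $1\le j\le n$. Then

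$$D_{j-1}\le D_j\le D\le D_j+\delta_j.$$

The increment $h=D_j-D_{j-1}$ takes values in $[0,2\delta_j]$. It belongs to a set of cardinality $N_j$, where $\log N_j\le\sum_{l=1}^jH(\mathcal D,\delta_{l+1})$.

Let $\theta=\eta/\delta_j$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we get $\mathbb Pe^{-\theta h}\le e^{-\theta(1-\eta)\mathbb Ph}$, and hence

$$\mathbb E\exp\big(\theta M[(\mathbb P-\mathbb P_M)h-\eta\,\mathbb Ph]\big)\le1.$$

By Jensen's inequality, the maximum over $h$ of the positive part of the bracket has mean at most $\delta_j(1+\log N_j)/(\eta M)$. We add these bounds and use

$$\sum_{j=1}^n\delta_j(1+\log N_j)\le b+2\sum_{l=1}^n\delta_lH(\mathcal D,\delta_{l+1})\le b+8\Gamma_\varepsilon(\mathcal D).$$

The remainder $D-D_n$ contributes at most $\delta_n\le8\varepsilon$. □

We also need the Laguerre functions $\psi_k(t)=(-1)^k\sqrt2\,e^{-t}L_k(2t)$, $k\ge0$, which are commonly used to expand stable systems [19]. They form an orthonormal basis of $L^2(0,\infty)$ and satisfy (see [17])

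$$|\psi_k|\le\sqrt2,\qquad\int_0^\infty e^{-st}\psi_k(t)\,dt=\frac{\sqrt2\,(1-s)^k}{(1+s)^{k+1}},\qquad2t\psi_k=(k+1)\psi_{k+1}+(2k+1)\psi_k+k\psi_{k-1}.$$

The recurrence and the Cauchy–Schwarz inequality give

$$\|t\psi_k\|_{L^2}\le2k+1,\qquad\|\psi_k\|_{L^1}\le\|(1+t)\psi_k\|_{L^2}\le2k+2.\tag{2}$$

## 3 Minimax Optimal Control Problems

### 3.1 The Uncertain Problem and Its Sample Average Approximation

Let $U$ be a nonempty compact convex subset of the unit ball of $\mathbb R^m$, and let $\mathcal U$ be the set of measurable functions $u:[0,\infty)\to U$. The state $y_u(t,\omega)\in\mathbb R^r$ solves

$$\dot y=A(\omega)y+B(\omega)u+C(\omega),\qquad y(0)=\phi(\omega).$$

For $T\in(0,\infty]$ we define

$$F_T(u,\omega)=\sup_{0\le t\le T}f(y_u(t,\omega),\omega),$$

where $t$ is always finite, and we write $F_T(u)$ for $F_T(u,\cdot)$. The uncertain and the sampled problems are

$$V_T=\min_{u\in\mathcal U}J_T(u),\qquad J_T(u)=\mathbb PF_T(u),\tag{$P_T$}$$

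$$V_{T,M}=\min_{u\in\mathcal U}J_{T,M}(u),\qquad J_{T,M}(u)=\mathbb P_MF_T(u).\tag{$P_{T,M}$}$$

We fix $q\in(0,1)$ and $K\ge2/(1-q)$, and put $\lambda=\log(1/q)$. Matrix norms are operator norms. The following assumptions hold throughout Sections 3–5.

**(A.1)** The data $A,B,C,\phi$ are measurable and independent of time, and $|B|,|C|,|\phi|\le K$. For each $\omega$, the matrix $I-A$ is invertible and $Q=(I+A)(I-A)^{-1}$ satisfies $|Q^k|\le Kq^k$ for all $k\ge0$.

**(A.2)** The function $f$ is measurable in $\omega$, convex and $K$-Lipschitz in $y$, and $|f(0,\omega)|\le K$.

The letters $c$ and $\gamma$ denote positive constants that depend only on $m$, $q$ and $K$. The value of $c$ may change from line to line.

*Remark 3* The condition on $Q$ is a way of quantifying the bounds

$$|A|\le c,\qquad|e^{tA}|\le ce^{-\gamma t}\quad(t\ge0).\tag{3}$$

Indeed, $I-A=2(I+Q)^{-1}=2\sum_k(-Q)^k$. Cauchy's formula for $\zeta\mapsto e^{t(\zeta-1)/(\zeta+1)}$ on the circle $|\zeta|=(1+q)/2$ gives the second bound. Conversely, if (3) holds, the resolvent of $A$ is uniformly bounded on the boundary of $\{|s|\le c+1,\ \operatorname{Re}s\le-\gamma/2\}$. Since $|1+s|/|1-s|<1$ on this compact set, the condition on $Q$ holds for some $q$ and $K$.

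By (3), all trajectories remain in a fixed ball. Convex costs that are only Lipschitz on bounded sets, uniformly in $\omega$, are therefore covered after a modification outside that ball.

For $u\in\mathcal U$, let $w_u$ solve $\dot w=u-w$, $w(0)=0$. Then $|w_u|\le1$ and $|\dot w_u|\le2$.

**Lemma 4** *Let $u,v\in\mathcal U$ and $T\le\infty$.*

1. *We have $|y_u|+|\dot y_u|\le c$ and $|F_T(u)|\le c$.*
2. *If $\tilde y$ is Lipschitz, $\tilde y(0)=\phi$ and $|\dot{\tilde y}-A\tilde y-Bv-C|\le\varepsilon$ a.e., then $|\tilde y-y_v|\le c\varepsilon$.*
3. *We have $\|F_T(u)-F_T(v)\|_\infty\le c\sup_{t\le T}|w_u(t)-w_v(t)|$.*
4. *Problems $(P_T)$ and $(P_{T,M})$ have solutions.*

*Proof* Items 1 and 2 follow from (3) and the variation of constants formula. So does item 3, because $p=y_u-Bw_u$ solves $\dot p=Ap+(A+I)Bw_u+C$.

The function $F_T(u)$ is measurable, being a supremum over rational times. The set $\mathcal U$ is weak\* sequentially compact in $L^\infty$, and $u\mapsto y_u(t,\omega)$ is weak\* continuous. Hence $F_T(\cdot,\omega)$ is weak\* lower semicontinuous, and item 4 follows from Fatou's lemma. □

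### 3.2 Averaged Controls

Let $S\ge1$ and $\chi(t)=\min\{1,(2-2t/S)_+\}$. For $u\in\mathcal U$ we define

$$\check u(t)=S\int_{1-1/S}^1u(\theta t)\,d\theta,\qquad\bar u=\frac2S\int_0^{S/2}\check u(t)\,dt,\qquad R_Su=\chi\check u+(1-\chi)\bar u.\tag{4}$$

The first operation averages over small dilations of time. The second one leads the control gradually to a constant. Since $U$ is convex, $R_Su\in\mathcal U$. This control depends only on $u|_{[0,S]}$ and is constant on $[S,\infty)$. We now show that it is almost as good as $u$ in every scenario and for all time.

**Proposition 5** *There is $c_0=c_0(m,q,K)$ such that, for all $u\in\mathcal U$, $S\ge1$, $T\le\infty$ and $\omega\in\Omega$,*

$$F_T(R_Su,\omega)\le F_{T\wedge S}(u,\omega)+c_0/S.\tag{5}$$

*In particular, $0\le V_\infty-V_S\le c_0/S$.*

*Proof* Fix $\omega$ and let $\check y(t)=S\int_{1-1/S}^1y_u(\theta t)\,d\theta$. Because the system is autonomous,

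$$\dot{\check y}-A\check y-B\check u-C=S\int_{1-1/S}^1(\theta-1)\dot y_u(\theta t)\,d\theta,$$

which has norm at most $c/S$. The point $\check y(t)$ is an average of states $y_u(s)$ with $s\le t$. Lemma 4 and Jensen's inequality thus give $F_T(\check u)\le F_T(u)+c/S$ for every $T$.

Now write $y=y_{\check u}$, $\bar y=\frac2S\int_0^{S/2}y\,dt$ and $\tilde y=\chi y+(1-\chi)\bar y$. Averaging the state equation gives $A\bar y+B\bar u+C=\frac2S(y(S/2)-y(0))$. Therefore

$$\dot{\tilde y}-A\tilde y-BR_Su-C=\dot\chi\,(y-\bar y)-(1-\chi)\tfrac2S\big(y(S/2)-y(0)\big),$$

which again has norm at most $c/S$. The point $\tilde y(t)$ is an average of states $y(s)$ with $s\le t\wedge S$. Hence $F_T(R_Su)\le F_{T\wedge S}(\check u)+c/S$, and (5) follows. □

We enlarge $c_0$ so that $c_0\ge1$ and $|F_T|\le c_0$, and we set $a=2c_0$.

### 3.3 Entropy of the Peak Costs

Consider the classes

$$\mathcal F_T=\{F_T(u):u\in\mathcal U\},\qquad\mathcal F_{T,S}=\{F_T(R_Su):u\in\mathcal U\}\subset\mathcal F_T.$$

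The Laplace transform of $\psi_k$ shows that $e^{tA}B=\sum_k\psi_k(t)B_k$, where $B_k=Q^k(I+Q)B/\sqrt2$. We have $|B_k|\le cq^k$, so the series converges in $L^1$ by (2). If $y^0$ denotes the response to the zero input, then

$$y_u(t,\omega)=y^0(t,\omega)+\sum_{k\ge0}B_k(\omega)z_k(t),\qquad z_k(t)=\int_0^t\psi_k(t-s)u(s)\,ds.\tag{6}$$

The vectors $z_k(t)\in\mathbb R^m$ do not depend on $\omega$, and $|z_k|\le2k+2$. On $\mathbb R^{md}=(\mathbb R^m)^d$ we use the scalar product $\langle g,z\rangle_q=\sum_{k=0}^{d-1}q^k\langle g_k,z_k\rangle$ and its norm $|\cdot|_q$.

The following proof uses a weighted version of the approximation of convex bodies by polytopes due to Dudley [8] and Bronshtein [5].

**Proposition 6** *For every integer $d\ge1$ and every $T\le\infty$,*

$$H(\mathcal F_T,c\,dq^d)\le\exp\big(m\lambda d^2/4+c\,d\log(2d)\big).\tag{7}$$

*In particular, $H(\mathcal F_T,\delta)\le\exp(c\log^2(2/\delta))$ for $0<\delta\le1$.*

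*Proof* Let $Z\subset[-2d,2d]^{md}$ be nonempty and compact. For $g\in[-1,1]^{md}$, choose $z(g)\in Z$ maximizing $\langle g,\cdot\rangle_q$. Divide $[-3d,3d]^{md}$ into cells whose sides in block $k$ have length at most $q^{(d-k)/2}$. This requires at most

$$N_d=(7d)^{md}q^{-md(d+1)/4}$$

cells. For each cell that contains a point of the form $g+z(g)$, select one such point $g'+z(g')$. Let $Z'\subset Z$ consist of the corresponding points $z(g')$.

If $g+z(g)$ and $g'+z(g')$ lie in the same cell, the optimality of $z(g')$ yields

$$\langle g,z(g)-z(g')\rangle_q\le\langle g-g',z(g)-z(g')\rangle_q\le\tfrac14|g+z(g)-g'-z(g')|_q^2\le\tfrac14mdq^d.$$

By the separation theorem, every point of $Z$ is within $mdq^d/4$ of the convex hull of $Z'$ in the norm $\sum_kq^k|z_k|_{\ell^1}$. Since $f$ is convex and Lipschitz, for all $x\in\mathbb R^r$ and $\omega\in\Omega$ we obtain

$$0\le\max_{z\in Z}f\Big(x+\sum_{k<d}B_kz_k,\omega\Big)-\max_{z\in Z'}f\Big(x+\sum_{k<d}B_kz_k,\omega\Big)\le c\,dq^d.\tag{8}$$

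Now split the time interval into at most $2q^{-d}$ intervals $I$ on which $e^{-\gamma t}$ varies by at most $q^d$, and fix $t_I\in I$. As $|\dot y^0|\le ce^{-\gamma t}$, we have $|y^0(t)-y^0(t_I)|\le cq^d$ on $I$. The terms with $k\ge d$ in (6) have total norm at most $c\,dq^d$.

Given $u$, apply (8) to the closure $Z_I$ of $\{(z_k(t))_{k<d}:t\in I\}$. Round the coordinates of the points of $Z_I'$ towards zero to multiples of $q^d$, obtaining a set $Z_I''$. Then $F_T(u)$ is uniformly within $c\,dq^d$ of

$$\omega\mapsto\max_I\max_{z\in Z_I''}f\Big(y^0(t_I,\omega)+\sum_{k<d}B_k(\omega)z_k,\ \omega\Big).$$

The logarithm of the number of such functions is at most $2q^{-d}N_d\,md\log(5dq^{-d})$, which proves (7). □

**Lemma 7** *For $T<\infty$ we have $H(\mathcal F_T,\delta)\le c(1+T)/\delta$. For all $T\le\infty$ and all integers $k\ge0$,*

$$\Gamma_0(\mathcal F_{T,2^k})\le c\,2^k/(k+1)^4.\tag{9}$$

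*Proof* All these entropies vanish for $\delta\ge c_0$, so we may assume $\delta\le1$. The first bound follows from item 3 of Lemma 4, since the $2$-Lipschitz curves on $[0,T]$ that start at the origin of $\mathbb R^m$ have entropy at most $c(1+T)/\delta$.

Let $v=R_Su$ and $w=w_v$. Differentiating $\check u(t)=\frac St\int_{(1-1/S)t}^tu$ gives $|\dot{\check u}|\le2S/t$. Thus $|\dot v|\le6S/t$ and $|\ddot w|\le8S/t$ a.e. on $(0,S]$. Take $n=\lceil S/\sqrt\delta\rceil$ and the nodes $t_j=Sj^2/n^2$, $0\le j\le n$. For $j\ge1$, the error of linear interpolation of $w$ on $[t_j,t_{j+1}]$ is at most

$$(t_{j+1}-t_j)^2S/t_j\le9S^2/n^2\le9\delta.$$

On $[0,t_1]$ it is at most $4\delta$. For $t\ge S$ we have $w(t)=e^{S-t}w(S)+(1-e^{S-t})\bar u$. Rounding $w(t_1),\dots,w(t_n)$ and $\bar u$, and using Lemma 4, we find

$$H(\mathcal F_{T,S},\delta)\le cS\delta^{-1/2}\log(2/\delta)\le cS\delta^{-3/4}.$$

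For $S=2^k$, use this estimate when $\delta\le(k+1)^{-16}$ and Proposition 6 otherwise. The result is

$$\Gamma_0(\mathcal F_{T,2^k})\le c\,2^k(k+1)^{-4}+c\exp(c\log^2(k+2)),$$

which implies (9). □

## 4 Convergence

We fix $T\le\infty$ and write $\rho(u)=J_T(u)-V_T$ for the excess cost of a control.

The function $F_T(R_Su)$ need not be close to $F_T(u)$, since (5) is only an inequality. We therefore arrange the averaged controls in a monotone chain and apply Lemma 2 to its increments. The tolerances are

$$\eta_k=\frac{2^k}{(k+3)^2\sqrt M},\qquad k\ge0,$$

and they increase with $k$.

**Proposition 8** *Let $0\le i<n$ be integers with $\eta_n\le1/2$. There is a random variable $X\ge0$ with $\mathbb EX\le c/((i+1)\sqrt M)$ that has the following property. If $T\wedge2^n\le T'\le T$ and $u,v\in\mathcal U$ satisfy*

$$F_T(R_{2^i}v)\le F_{T'}(u)+a2^{-i}\quad\text{on }\Omega,\tag{10}$$

*then*

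$$J_{T',M}(u)-V_T\ge(\mathbb P_M-\mathbb P)F_T(R_{2^i}v)+\tfrac12\rho(R_{2^n}u)-a2^{-n}-X.\tag{11}$$

*Proof* Define

$$G_i=F_T(R_{2^i}v)-a2^{-i},\qquad G_k=\max\{G_{k-1},\,F_T(R_{2^k}u)-a2^{-k}\}\quad(i<k\le n).$$

By (5) and (10), $G_n\le F_{T'}(u)$. The numbers $\alpha_k=\mathbb PG_k-V_T$ satisfy

$$\alpha_k\ge-a2^{-k},\qquad\alpha_n\ge\rho(R_{2^n}u)-a2^{-n}.\tag{12}$$

As $u$ and $v$ range over $\mathcal U$, the increments $G_k-G_{k-1}$ form a class $\mathcal D_k$ of functions with values in $[0,c]$, and

$$H(\mathcal D_k,2\delta)\le\sum_{l=i}^kH(\mathcal F_{T,2^l},\delta).$$

By (9), $\Gamma_0(\mathcal D_k)\le c\,2^k/(k+1)^4$. Lemma 2 provides random variables $X_k\ge0$, the same for all $u$ and $v$, such that

$$(\mathbb P-\mathbb P_M)(G_k-G_{k-1})\le\eta_k(\alpha_k-\alpha_{k-1})+X_k,\qquad\mathbb EX_k\le\frac c{k^2\sqrt M}.$$

Summation by parts, the monotonicity of $\eta_k$ and (12) give

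$$\begin{aligned}\sum_{k=i+1}^n\eta_k(\alpha_k-\alpha_{k-1})&=\eta_n\alpha_n-\eta_{i+1}\alpha_i-\sum_{k=i+1}^{n-1}(\eta_{k+1}-\eta_k)\alpha_k\\&\le\eta_n\alpha_n+a\sum_{k=i}^{n-1}\eta_{k+1}2^{-k}.\end{aligned}$$

Set $X=\sum_{k=i+1}^nX_k+a\sum_{k=i}^{n-1}\eta_{k+1}2^{-k}$. Its mean satisfies the required bound, and

$$J_{T',M}(u)-V_T\ge\mathbb P_MG_n-V_T\ge(1-\eta_n)\alpha_n+(\mathbb P_M-\mathbb P)G_i-X.$$

The second inequality in (12) now yields (11). □

We can now prove the main error estimate.

**Theorem 9** *Assume (A.1) and (A.2). Let $T\in(0,\infty]$, $M\ge1$, and let $S$ be the power of two in $(\sqrt M,2\sqrt M]$. There is a random variable $Y$ with $\mathbb EY\le c(m,q,K)/\sqrt M$ such that:*

1. *$|V_{T,M}-V_T|\le Y$.*
2. *Whenever $T\wedge S\le T'\le T$ and $J_{T',M}(u)\le V_{T',M}+\varepsilon$,*

$$J_T(R_Su)\le V_T+2\varepsilon+Y.$$

*Proof* Fix a solution $v$ of $(P_T)$. Apply Proposition 8 with $i=0$ and $2^n=S$, so that $\eta_n\le1/8$. Condition (10) holds for every $u$, because all peak costs are bounded by $a/2$ in absolute value. Hence

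$$\tfrac12\rho(R_Su)\le J_{T',M}(u)-V_T+X',\qquad X'=|(\mathbb P_M-\mathbb P)F_T(R_1v)|+a/S+X.\tag{13}$$

Taking $T'=T$ and minimizing over $u$ gives $V_{T,M}\ge V_T-X'$. In the other direction,

$$V_{T',M}\le V_{T,M}\le J_{T,M}(v)\le V_T+X'',\qquad X''=|(\mathbb P_M-\mathbb P)F_T(v)|.$$

Both assertions follow with $Y=2(X'+X'')$. □

The order $M^{-1/2}$ in item 1 cannot be improved, as a cost depending only on $\omega$ shows. The tolerance $\varepsilon$ in item 2 can account for time discretization and inexact optimization, which we do not analyze here.

Next we identify the limit law. Let $\mathcal U^*$ be the solution set of $(P_T)$, with the pseudometric $\|F_T(u)-F_T(v)\|_\infty$. Let $\mathbb G$ be a separable centred Gaussian process on $\mathcal U^*$ with covariance $\operatorname{Cov}(F_T(u),F_T(v))$.

**Theorem 10** *Assume (A.1) and (A.2), and fix $T\in(0,\infty]$. Then $\inf_{\mathcal U^*}\mathbb G$ is almost surely finite and, as $M\to\infty$,*

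$$\sqrt M\,(V_{T,M}-V_T)\longrightarrow\inf_{v\in\mathcal U^*}\mathbb G(v)\quad\text{in distribution.}$$

*Proof* We omit $T$ from the notation and put $\nu_M=\sqrt M(\mathbb P_M-\mathbb P)$ and $W_M=\sqrt M(V_M-V)$. By Proposition 6, $\mathcal F$ is totally bounded, hence separable. After deleting one null set from $\Omega$, we may therefore assume that the supremum distance and the $L^\infty(\mathbb P)$ distance agree on $\mathcal F$.

Suppose that $\rho(u_j)\to0$. Along a subsequence, $u_j\to u$ weak\* and $F(u_j)\to\Phi$ uniformly. Then $F(u)\le\Phi$ and $\mathbb P\Phi=V$. So $u\in\mathcal U^*$ and $F(u)=\Phi$ almost surely, which gives $\|F(u_j)-F(u)\|_\infty\to0$. Consequently there are numbers $\varepsilon_i>0$ and increasing finite sets $\mathcal N_i\subset\mathcal U^*$ such that

$$\rho(u)\le\varepsilon_i\quad\Longrightarrow\quad\|F(u)-F(v)\|_\infty\le2^{-i}\ \text{ for some }v\in\mathcal N_i.\tag{14}$$

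Fix $i$ and set $Z_{M,i}=\min_{v\in\mathcal N_i}\nu_MF(v)$. Clearly $W_M\le Z_{M,i}$. Choose $n$ with $2^n\in[\sqrt M\log M,\,2\sqrt M\log M)$, so that $\eta_n\to0$ and $\sqrt M\,2^{-n}\to0$.

Let $u=R_{2^n}\hat u$, where $\hat u$ solves the sampled problem. By (5), $J_M(u)\le V_M+c_02^{-n}$. The proof of (13), with the present $n$, bounds $\rho(u)$ by a random variable of mean $O(M^{-1/2})$. So (14) applies to $u$ on an event whose probability tends to one. For the corresponding $v\in\mathcal N_i$, inequality (5) gives (10) with $T'=T$. Writing $h_v=F(v)-F(R_{2^i}v)$, we deduce from (11) that, on this event,

$$0\le Z_{M,i}-W_M\le\max_{v\in\mathcal N_i}\nu_Mh_v+\sqrt MX+o(1).\tag{15}$$

We can also apply (11) with $u=v\in\mathcal N_i$. This gives

$$\max_{v\in\mathcal N_i}(-\nu_Mh_v)\le\sqrt MX+o(1).$$

The vector $(\nu_Mh_v)_{v\in\mathcal N_i}$ converges in distribution to a centred Gaussian vector, whose law is symmetric. Hence $\max_v\nu_Mh_v$ and $\max_v(-\nu_Mh_v)$ have the same limit law. From (15) and Markov's inequality we conclude that

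$$\limsup_{M\to\infty}\operatorname{Prob}\big(|Z_{M,i}-W_M|>\theta\big)\le\frac c{(i+1)\theta}\qquad(\theta>0).\tag{16}$$

As $M\to\infty$, $Z_{M,i}$ converges in distribution to $Z_i=\min_{\mathcal N_i}\mathbb G$. The set $\bigcup_i\mathcal N_i$ is dense in $\mathcal U^*$ and $\mathbb G$ is continuous in probability, so $Z_i$ decreases almost surely to $\inf_{\mathcal U^*}\mathbb G$. This limit is finite: by Theorem 9 and $Z_{M,i}\ge W_M$, the negative parts of the $Z_i$ have means at most $c$. Together with (16), these are the hypotheses of the approximation theorem [4, Theorem 3.2], which completes the proof. □

## 5 Minimizers of the Sampled Problem

We now examine what happens when the operator $R_S$ is omitted. Define

$$\mathcal E_{T,M}=\sup\{J_T(u)-V_T:\ u\text{ solves }(P_{T,M})\},$$

$$x_M=2\sqrt{\frac{\log M}{m\lambda}},\qquad\Delta_M=q^{x_M}=\exp\Big(-2\sqrt{\lambda\log M/m}\Big).$$

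### 5.1 Upper Bounds

**Theorem 11** *Assume (A.1) and (A.2). For $M\ge M_0(m,q,K)$ and every $T\le\infty$,*

$$\mathbb E\,\mathcal E_{T,M}\le\min\Big\{\frac c{\sqrt M}+\frac{c\,T\log M}M,\ (\log M)^c\Delta_M\Big\}.$$

*Proof* For the first bound, let $T<\infty$ and take $S$ and $Y$ from Theorem 9. By (5), the functions $D_u=F_T(u)-F_T(R_Su)+c_0/S$ are nonnegative. By Lemma 7, they form a class with entropy at most $c(1+T)/\delta$. Lemma 2 with $\eta=1/2$ and $\varepsilon=1/M$ gives

$$\mathbb PD_u\le2\mathbb P_MD_u+Y'\quad\text{for all }u,\qquad\mathbb EY'\le c(1+T)\log M/M.$$

If $u$ solves $(P_{T,M})$, then $\mathbb P_MD_u\le c_0/S$. Therefore

$$\rho(u)\le\rho(R_Su)+\mathbb PD_u\le Y+2c_0/S+Y'.$$

For the second bound, we use $\mathcal E_{T,M}\le2\sup_u|J_{T,M}(u)-J_T(u)|$. Take $d=\lfloor x_M-c'\log x_M\rfloor$ in (7). Since $m\lambda x_M^2/4=\log M$, a sufficiently large constant $c'$ makes the right-hand side of (7) at most $M\Delta_M^2$ for large $M$. Also $dq^d\le(\log M)^c\Delta_M$. The result follows from (1). □

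### 5.2 Lower Bounds

We use a deterministic system and put all the uncertainty in the cost. Let $U$ be the unit ball, $r=md$, and $C=\phi=0$. For $y=(y_0,\dots,y_{d-1})\in(\mathbb R^m)^d$ and $u\in\mathbb R^m$, set

$$Qy=q\,(0,y_0,\dots,y_{d-2}),\qquad A=(Q-I)(Q+I)^{-1},\qquad Bu=\sqrt2\,(I+Q)^{-1}(u,0,\dots,0).$$

Assumption (A.1) holds for every $d$. By (6), block $k$ of the state is $q^kz_k$. Let $e_1$ denote the first coordinate vector, and let $\Xi$ be the set of points of $[0,d^{-2}]^{md}$ whose first coordinate vanishes.

The next lemma constructs excursions from the origin, each of which is aimed at one prescribed scenario.

**Lemma 12** *Let $d\ge d_0(m,q)$ and $\tau=d^3$. There are a continuous function $\beta:\Xi\to[1/4,1/2]$ and controls $u_g:[0,2\tau]\to U$, $g\in\Xi$, such that $y_{u_g}(2\tau)=0$ and*

$$\max_{0\le t\le2\tau}\langle e_1+g',y_{u_g}(t)\rangle=\beta(g')-\tfrac12|g-g'|_q^2\qquad\text{for all }g,g'\in\Xi.\tag{17}$$

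*Proof* Write $z=(z_k)_{k<d}$ and $W=\big(\int_0^\tau\psi_j\psi_k\,dt\big)_{j,k<d}$. The matrix $I-W$ is positive semidefinite. By (2), its trace is at most $4d^3/\tau^2=4d^{-3}\le1/2$. For $p\in(\mathbb R^m)^d$, the input

$$v_p(t)=\sum_{k<d}\psi_k(\tau-t)(W^{-1}p)_k,\qquad0\le t\le\tau,$$

produces $z(\tau)=p$. It satisfies $|v_p(t)|\le3\sqrt d\,|p|$ and $\|v_p\|_{L^2}\le\sqrt2\,|p|$.

Let $u^\circ=\frac12e_1\mathbf 1_{[\tau-1,\tau]}$, and let $z^\circ$ be the value of $z(\tau)$ under $u^\circ$. Put $p(g)=g-\frac12|g|_q^2e_1$, so that $|p(g)|\le cd^{-3/2}$. On $[0,\tau]$ define $u_g=u^\circ+v_{p(g)}$. For large $d$ this function has $L^2$ norm at most one. If it were continued by zero, it would produce a value $p'=z(2\tau)$ with $|p'|^2\le\operatorname{tr}(I-W)\le4d^{-3}$. On $(\tau,2\tau]$ define $u_g(t)=-v_{p'}(t-\tau)$. Then

$$z(\tau)=z^\circ+p(g),\qquad z(2\tau)=0,\qquad|u_g-u^\circ|\le c/d.$$

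In particular $u_g$ is admissible for large $d$.

Let $h=\langle e_1+g',y_{u_g}\rangle$ and $h^\circ=\langle e_1,y_{u^\circ}\rangle$. From (3) and $|g'|\le cd^{-3/2}$ we get

$$|h-h^\circ|+|\dot h-\dot h^\circ|\le c/d\quad\text{a.e.}$$

The function $h^\circ$ solves $\dot h^\circ=-h^\circ+2^{-1/2}\mathbf 1_{[\tau-1,\tau]}$, so $h^\circ(\tau)=(1-e^{-1})/\sqrt2\approx0.447$. Its slope exceeds $1/10$ on $(\tau-1,\tau)$ and is below $-1/10$ on $(\tau,\tau+1)$. Outside $(\tau-1,\tau+1)$ it is at most $h^\circ(\tau)-1/4$. For large $d$, the maximum of $h$ is therefore attained at $\tau$. Finally,

$$h(\tau)=\langle e_1+g',z^\circ+p(g)\rangle_q=\beta(g')-\tfrac12|g-g'|_q^2,$$

where $\beta(g')=\langle e_1+g',z^\circ\rangle_q+\frac12|g'|_q^2=h^\circ(\tau)+O(1/d)$. □

**Theorem 13** *For $M\ge M_0(m,q)$ and $\sqrt M\le T\le\infty$, there is a problem satisfying (A.1) and (A.2), with finite $\Omega$ and $r\le c\sqrt{\log M}$, for which*

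$$\mathbb E\,\mathcal E_{T,M}\ge(\log M)^{-4}\,\Delta_M\min\{1,T/M\}.$$

*Proof* Take $d=\lceil x_M\rceil+1$. Consider the points of $\Xi$ whose coordinates in block $k$ are multiples of $d^{-2}q^{(d-k)/2}$. Their number is at least

$$q^{-md(d+1)/4+d/2}\ge q^{-m(d-1)^2/4}\ge M.$$

Any two of them satisfy $\frac12|g-g'|_q^2\ge\mu$, where $\mu=\frac12d^{-4}q^d$.

Choose $n=\min\{M,\lfloor T/(2\tau)\rfloor\}$ of these points as scenarios. Give each of them probability $1/(2M)$ and the cost

$$f(y,g)=\big(\langle e_1+g,y\rangle-\beta(g)+\mu\big)_+.$$

Assign the remaining probability to a scenario with zero cost. The zero control shows that $V_T=V_{T,M}=0$.

By (17), the excursion $u_g$ has peak cost $\mu$ in scenario $g$ and zero in every other scenario. Concatenate the excursions of all points $g$ that are missing from the sample, and use the zero input afterwards. This takes time at most $2\tau n\le T$, and the resulting control solves $(P_{T,M})$. Each point is missing with probability $(1-1/(2M))^M\ge1/2$. For large $M$ we have $T\ge2\tau$, and so

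$$\mathbb E\,\mathcal E_{T,M}\ge\frac{\mu n}{4M}\ge\frac{q^2}{32d^7}\,\Delta_M\min\{1,T/M\}.$$

Since $d^7=O((\log M)^{7/2})$, the theorem follows. □

Theorems 11 and 13 agree up to powers of $\log M$ when $T\ge M$, and up to a factor $M^{o(1)}$ when $\sqrt M\le T\le M$. The lower bound concerns the worst minimizer. In the example, the sampled problem also has minimizers that are exactly optimal.

*Remark 14* Uniform convergence at the Monte Carlo rate can fail for a single fixed problem. Fix $d\ge d_0$ with $r=md\ge6$. Let $g$ be uniform on the $(r-1)$-dimensional cube $\Xi$, and let $f(y,g)=\langle e_1+g,y\rangle-\beta(g)$. Given a sample $g_1,\dots,g_M$, let $u$ repeat $u_{g_1},\dots,u_{g_M}$ periodically. By (17),

$$F_\infty(u,g)=-\tfrac12\min_i|g-g_i|_q^2.$$

Thus $J_{\infty,M}(u)=0$. On the other hand, $M$ balls whose radius is a small multiple of $M^{-1/(r-1)}$ cover at most half of $\Xi$. So there is $\kappa>0$ such that, for every $M$ and every sample,

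$$\sup_{u\in\mathcal U}|J_{\infty,M}(u)-J_\infty(u)|\ge\kappa M^{-2/(r-1)}.$$

The functional central limit theorem on $\mathcal U$ therefore fails for this problem, although Theorems 9 and 10 apply to it.

## 6 Examples

### 6.1 The Truncation Error Is Sharp

Consider the deterministic stable system

$$\dot y_1=-y_1+u,\qquad\dot y_2=y_1-y_2,\qquad y(0)=(0,1),$$

with $U=[-1,1]$ and $f(y)=y_1-y_2$. The running cost equals $\dot y_2$ and $y_2$ is bounded, so $V_\infty\ge0$. For $T\ge1$, the control $u(t)=-t/T$ gives, on $[0,T]$,

$$f(y_u(t))=-e^{-t}-\frac{1-(1+t)e^{-t}}T\le-\frac{1-te^{-t}}T\le-\frac1{2T}.$$

Hence $V_\infty-V_T\ge1/(2T)$, and the order in Proposition 5 is optimal. In particular, a truncation horizon $o(\sqrt M)$ does not in general approximate $V_\infty$ to order $M^{-1/2}$.

### 6.2 Time-Dependent Data and Harmonic Oscillators

We finally show that neither autonomy nor damping can be removed from Theorem 9. Let $7\le T<\infty$, $U=[-1,1]$, $n=\min\{M,\lfloor T/7\rfloor\}$ and $t_j=7j-3$. As $N\to\infty$, the function

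$$b(t)=\frac1N\sum_{k=1}^N\cos(kt/N)$$

tends locally uniformly to $\sin t/t$. Choose $N$ such that $b(t)\le1/2$ for $3\le|t|\le T$. Let $\omega=(j,\sigma)$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$. Both of the following systems have running cost $b(t-t_j)+\sigma w_u(t)$, and their data are bounded by an absolute constant.

- The first is scalar and stable, with a time-dependent drift:
$$\dot y=-y+\sigma u+(b+\dot b)(t-t_j),\qquad y(0)=b(-t_j),\qquad f(y)=y.$$
- The second is autonomous, and its dimension depends on $T$. It consists of $\dot\xi_0=-\xi_0+\sigma u$, $\xi_0(0)=0$, and of $N$ undamped oscillators in $\mathbb C$:
$$\dot\xi_k=\mathrm i\,\frac kN\,\xi_k,\qquad\xi_k(0)=\frac{e^{-\mathrm ikt_j/N}}{\sqrt N},\qquad f=\xi_0+\frac1{\sqrt N}\sum_{k=1}^N\operatorname{Re}\xi_k.$$

For every control, $F_T(u,\omega)\ge1+\sigma w_u(t_j)$. Hence $V_T\ge1$.

Let $s_j$ be the sum of the signs $\sigma$ over the draws with first component $j$. Define $w=-\frac14\operatorname{sign}s_j$ on $[t_j-3,t_j+3]$ and $w(0)=0$. Interpolate linearly in the gaps and keep $w$ constant after time $7n$. The control $u=\dot w+w$ is admissible, and it satisfies $F_T(u,\omega)=1+\sigma w(t_j)$. Therefore $V_{T,M}\le1-\frac1{4M}\sum_j|s_j|$.

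We have $\mathbb Es_j^2=M/n$ and $\mathbb Es_j^4\le4(M/n)^2$. Hölder's inequality gives $\mathbb E|s_j|\ge\frac12\sqrt{M/n}$, and so

$$\mathbb E\,(V_T-V_{T,M})\ge\frac18\sqrt{\frac{\min\{M,\lfloor T/7\rfloor\}}M}.$$

In both of these classes, the sample average approximation needs a number of scenarios at least proportional to the horizon to guarantee a fixed small error.
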